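# Clustering Boolean Tensors with Structured Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean CP clustering partitions the slices of a binary tensor and represents each cluster by a rank-1 binary matrix. We ask whether this restriction on the centroids makes the clustering easier or harder to approximate when the number of clusters $k$ is part of the input. We measure the similarity in excess of the trivial value $1/2$, up to an arbitrarily small additive error. For rank-1 centroids the best polynomial-time ratio is exactly $1-1/e\approx0.632$, unless P = NP. For unrestricted binary centroids we obtain $0.644$, so the restriction makes the problem strictly harder. The same threshold holds for every fixed rank. In fact it holds for every class of centroids that is closed under permuting, deleting and duplicating rows and columns, omits some matrix, and uses both modes. With only $\beta k$ clusters and small $\beta$, the two thresholds are of order $\beta$ and $\sqrt\beta$. As a by-product, maximum-similarity Boolean CP clustering has a $0.852$-approximation for all $k$, but no PTAS.

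## 1 Introduction

A binary 3-way tensor can be read as a collection of binary matrices, such as the monthly snapshots of a network. To summarize it, one can cluster the matrices and report a centroid for each cluster. An arbitrary matrix is too large to be a useful summary, and Metzler and Miettinen (2015) therefore require every centroid to have rank 1. They call the problem *Boolean CP clustering* (BCPC). They view the rank as a regularization parameter, and suggest trying higher ranks and other kinds of structure.

What does such a restriction do to the approximability of the clustering? For fixed $k$ the question is uninformative, since approximation schemes exist with and without the restriction. When $k$ is part of the input, either answer is plausible. There are far fewer rank-1 matrices to search through, but the algorithm also has less freedom.

In this paper we show that the loss of freedom decides the matter. An unrestricted centroid can be a compromise: the majority vote of $t$ unrelated centroids, with random signs, keeps a $\Theta(1/\sqrt t)$ share of the value of each. A rank-1 centroid can, in the worst case, keep only a $1/t$ share. Compromises then gain nothing, and the clustering becomes as hard as maximum coverage. Raising the rank to any other constant does not help, because the optimum we compete with improves as well.

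We state the results in Section 3. Section 4 gives one algorithm that covers both kinds of centroids. Section 5 proves that this algorithm is optimal for all structured centroids. The results are theoretical, and we make no attempt to optimize the polynomial running times.

## 2 Preliminaries

The input is an $n$-by-$m$-by-$l$ binary tensor with frontal slices $X_1,\dots,X_l$. We write binary matrices with entries $\pm1$, replacing each $0$ by $-1$. Ranks refer to the original $0/1$ form. The all-ones matrix is $J$, and $[n]=\{1,\dots,n\}$. For real $n$-by-$m$ matrices we put
$$\langle X,Y\rangle=\frac1{nm}\sum_{i,j}X(i,j)Y(i,j).$$
The *distance* of two binary vectors or matrices is the fraction of entries where they differ. For matrices it equals $(1-\langle X,Y\rangle)/2$.

Given a $p$-by-$q$ matrix $G$ and maps $f:[n]\to[p]$ and $g:[m]\to[q]$, the matrix $G[f,g]$ has entries $G(f(i),g(j))$.

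**Definition 1.** A class $\mathcal C$ of binary matrices is *hereditary* if $G\in\mathcal C$ implies $G[f,g]\in\mathcal C$ for all $f$ and $g$. It is *degenerate* if each of its members has all rows equal or all columns equal. It is *structured* if it is hereditary, is not degenerate, and is not the class $\mathcal C_{\rm all}$ of all binary matrices.

For every fixed $r\ge1$, the matrices of Boolean rank at most $r$ form a structured class. So do the matrices of rank at most $r$ over any field, and the nested matrices. A structured class contains $J$ and $-J$.

**Lemma 1.** *For every hereditary $\mathcal C\ne\mathcal C_{\rm all}$ there is an integer $D\ge1$ with the following property. For all $Y\in\mathcal C$ and $0<\eta\le1$, some set of at most $(30/\eta)^D$ rows of $Y$ contains a row within distance $\eta$ of every row of $Y$.*

*Proof.* Take $H\notin\mathcal C$ and let $D$ be its number of columns. If the rows of $Y$ showed all $2^D$ patterns on some $D$ columns, then $H$ would be of the form $Y[f,g]$. Hence the rows have VC dimension below $D$. By Haussler (1995), a set of binary vectors with VC dimension at most $D$ and pairwise distances at least $\eta$ has at most $e(D+1)(2e/\eta)^D\le(30/\eta)^D$ members. Take a maximal such set of rows. ∎

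Replacing every row by a nearby row from this set gives a matrix with at most $q=\lfloor(30/\eta)^D\rfloor$ distinct rows, and so at most $2^q$ distinct columns. Therefore
$$\text{every }Y\in\mathcal C\text{ is within distance }\eta\text{ of some }G[f,g]\text{ with }G\in\mathcal C\text{ of size }q\text{-by-}2^q.\tag{1}$$

## 3 Problem Definitions

### 3.1 General Problem

**Problem 1 ($\mathcal C$-clustering).** Given a binary tensor and an integer $k\le l$, find at most $k$ centroids $Z_1,Z_2,\ldots\in\mathcal C$ that maximize
$$\operatorname{ex}(Z_1,Z_2,\dots)=\frac1l\sum_{s=1}^l\max_c\,\langle X_s,Z_c\rangle .$$

We denote the optimum by $\operatorname{opt}_k$. With centroids of rank at most 1, this is the maximum-similarity problem $\mathrm{BCPC}_{\max}$. With $\mathcal C_{\rm all}$, it is the hypercube segmentation problem of Kleinberg et al. (2004).

### 3.2 Similarity vs. Excess Similarity

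The fraction of entries that a clustering gets right is $(1+\operatorname{ex})/2$. One of the constant centroids $J$ and $-J$ already gets half of them right. The *excess similarity* $\operatorname{ex}$ thus measures what the clustering adds to the trivial solution. We allow an additive error $\varepsilon$, so that a negligible fraction of the entries cannot determine the ratio. We also let the algorithm use a different number of clusters than the optimum.

**Definition 2.** A ratio $\alpha$ is *achievable for $\mathcal C$ with budget $\beta>0$* if for every $\varepsilon>0$ there are a constant $k_0$ and a polynomial-time algorithm that, whenever $k\ge k_0$, returns at most $\beta k$ centroids from $\mathcal C$ with
$$\operatorname{ex}\ge\alpha\operatorname{opt}_k-\varepsilon .$$

For $\beta=1$ the condition $k\ge k_0$ is immaterial, since Lemma 2 below handles bounded $k$ by exhaustive search. The algorithms may depend on $\mathcal C$, $\beta$ and $\varepsilon$.

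### 3.3 The Thresholds

**Theorem 1.** *Let $\mathcal C$ be structured and $\beta>0$. The ratio $1-e^{-\beta}$ is achievable with budget $\beta$. No larger ratio is achievable unless P = NP.*

**Theorem 2.** *For $\mathcal C_{\rm all}$ and every $\beta>0$, some ratio larger than $1-e^{-\beta}$ is achievable. For $\beta=1$ the ratio $0.644$ is achievable. For $\beta\le1$ the ratio $\sqrt\beta/5$ is achievable, and no ratio above $\sqrt\beta$ is.*

The algorithmic half of Theorem 1 combines standard tools. The new parts are the matching hardness for every structured class and the separation given by Theorem 2.

## 4 Solving the Clustering Problem

In this section $\mathcal C$ is any hereditary class containing $J$ and $-J$.

### 4.1 Candidate Centroids

For a nonempty $S\subseteq[l]$, let $M_S$ be the average of the slices in $S$.

**Lemma 2.** *For every $\varepsilon>0$ one can list in polynomial time a set $\mathcal K\subseteq\mathcal C$ such that, for every nonempty $S\subseteq[l]$,*
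$$\max_{Y\in\mathcal K}\langle M_S,Y\rangle\ge\max_{Y\in\mathcal C}\langle M_S,Y\rangle-\varepsilon .$$

*Proof.* Suppose we choose among $p$ options by maximizing estimated scores, each an average of $T$ independent samples from $[-1,1]$. Each estimate has expected error at most $1/\sqrt T$, so the expected loss is at most $2p/\sqrt T$.

For $\mathcal C_{\rm all}$, apply this to every entry, with $p=2$ and $T$ random slices from $S$. For a large odd constant $T$, it suffices to list the entrywise majorities of all $T$-tuples of slices.

For other classes, use (1) with $\eta=\varepsilon/4$ to replace the best $Y$ by some $G[f,g]$. This loses at most $\varepsilon/2$. With $f$ fixed, the objective is the average over the columns $j$ of the score of the label $g(j)$, where a label $\gamma$ has score
$$\mathbb E_{s\in S,\;i\in[n]}\bigl[X_s(i,j)\,G(f(i),\gamma)\bigr].$$
Estimate these scores from $T$ random pairs $(s,i)$, and let $g'$ choose the best estimated label for each column. Some sample loses at most $2^{q+1}/\sqrt T$. Now fix $g'$ and compute $f'$ in the same way from $T$ pairs $(s,j)$, losing at most $2q/\sqrt T$. For a large constant $T$ the total loss is at most $\varepsilon$.

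The matrix $G[f',g']$ is in $\mathcal C$. It is determined by $G$, the $2T$ sampled pairs, and the labels of the sampled rows and columns. The possible $G$ form a finite list that depends only on $\mathcal C$ and $\varepsilon$, so we can enumerate all these choices. ∎

### 4.2 The Algorithm

Put $g_{sY}=\max\{0,\langle X_s,Y\rangle\}$ and consider the linear program
$$\max\ \frac1l\sum_{s}\sum_{Y\in\mathcal K}g_{sY}x_{sY}\quad\text{subject to}\quad\sum_Yy_Y=k,\quad\sum_Yx_{sY}=1\ \ \forall s,\quad0\le x_{sY}\le y_Y.\tag{2}$$
Applying Lemma 2 to each optimal cluster shows that its value is at least $\operatorname{opt}_k-\varepsilon$. A *draw* is a random candidate that equals $Y$ with probability $y_Y/k$.

**Algorithm 1** (parameters: $0\le z\le\beta$ and an odd $t\ge3$; all random choices are independent)

1. Build $\mathcal K$, solve (2), and let $k'=k-2/\beta$.
2. Output $J$ and $-J$.
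3. Output $\lfloor(\beta-z)k'\rfloor$ *plain* centroids, each a single draw.
4. Output $\lfloor zk'\rfloor$ *merged* centroids. Each is the entrywise majority of $\sigma_1Y_1,\dots,\sigma_tY_t$, where the $Y_i$ are draws and the $\sigma_i$ are uniform signs.

The algorithm outputs at most $\beta k$ centroids. They lie in $\mathcal C$ if $z=0$ or $\mathcal C=\mathcal C_{\rm all}$. Let
$$\nu_t=2^{-(t-1)}\binom{t-1}{(t-1)/2}\ge\frac1{\sqrt{2t}}$$
be the probability that $t-1$ uniform signs sum to zero.

**Lemma 3.** *For all sufficiently large $k$, Algorithm 1 has expected excess similarity at least $\alpha(z,t)\operatorname{opt}_k-2\varepsilon$, where*
$$\alpha(z,t)=1-e^{-(\beta-z)}\bigl(1-\nu_t+\nu_te^{-zt/2}\bigr).$$
*The algorithm can be derandomized in polynomial time.*

*Proof.* Fix a slice $s$, and let $g_s=\sum_Yg_{sY}x_{sY}$ be its share of (2). For the analysis, *mark* each draw $Y$ independently with probability $x_{sY}/y_Y$. A draw is then marked with probability $1/k$, and a marked draw equals $Y$ with probability $x_{sY}$. Because of step 2, the slice can always obtain a nonnegative value.

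If some plain centroid is marked, use the first one, or a constant centroid if that is better. The expected value is at least $g_s$. The probability that no plain centroid is marked tends to $e^{-(\beta-z)}$ as $k\to\infty$.

Call a merged centroid $Z$ *good* if exactly one of its draws is marked and that draw has sign $+1$. This has probability $\frac t{2k}(1-1/k)^{t-1}$, so the probability that none is good tends to $e^{-zt/2}$. Condition on $Z$ being good and on all its draws, and let $Y$ be the marked one. The other $t-1$ signs remain independent and uniform. At each entry, the other votes therefore tie with probability $\nu_t$, and otherwise decide the majority symmetrically. Hence $\mathbb EZ=\nu_tY$, and by Jensen's inequality
$$\mathbb E\max\{0,\langle X_s,Z\rangle\}\ge\nu_tg_{sY}.$$
The first good merged centroid thus gives expected value at least $\nu_tg_s$.

Altogether, the slice obtains at least
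$$\Bigl(1-e^{-(\beta-z)}+e^{-(\beta-z)}(1-e^{-zt/2})\,\nu_t-o(1)\Bigr)g_s=(\alpha(z,t)-o(1))\,g_s,$$
where $o(1)$ does not depend on the data. Averaging over $s$ gives the bound.

The centroids are independent, and each has an explicit distribution with support of size at most $(2|\mathcal K|)^t$. The expected maximum for each slice can therefore be computed exactly in polynomial time, also after some centroids are fixed. The method of conditional expectations applies. ∎

Taking $z=0$ gives the ratio $1-e^{-\beta}$, which proves the first half of Theorem 1.

### 4.3 Unrestricted Centroids

*Proof of Theorem 2.* The derivative of $\alpha(z,t)$ at $z=0$ is $e^{-\beta}(t\nu_t/2-1)$. It is positive for $t=7$, as $\nu_7=5/16$. So a small $z>0$ beats $1-e^{-\beta}$.

For $\beta=1$, take $t=65$ and $z=0.04$. Since $\nu_{65}>0.099$,
$$\alpha(z,t)>1-e^{-0.96}\bigl(1-0.099(1-e^{-1.3})\bigr)>0.644 .$$

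For $\beta\le1$, take $z=\beta$ and an odd $t$ between $2/\beta$ and $4/\beta$. Then
$$\alpha(z,t)=\nu_t(1-e^{-\beta t/2})\ge(1-1/e)\sqrt{\beta/8}>\sqrt\beta/5 .$$

For the upper bound, let the slices be the $k$ rows of a Hadamard matrix, so that $\operatorname{opt}_k=1$. By orthogonality, a cluster $S$ contributes at most $\sqrt{|S|}/k$ to the excess. By the Cauchy–Schwarz inequality, $\beta k$ clusters contribute at most $\sqrt\beta$. ∎

**Remark.** Merging also helps in a degenerate hereditary class that has a non-constant member. Give each candidate a type, "equal rows" or "equal columns". For each merged centroid, choose a type by a fair coin and replace the draws of the other type by $J$. The result is in the class, because a hereditary class with one non-constant matrix of a type contains all matrices of that type. Requiring the marked draw to have the chosen type halves the probability of being good. The derivative above becomes $e^{-\beta}(t\nu_t/4-1)$, which is positive for $t=33$. Thus, if P ≠ NP, the structured classes are the only hereditary classes with a non-constant member whose threshold is $1-e^{-\beta}$.

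### 4.4 Maximum Similarity

We now return to the ordinary similarity. Call $\rho$ a *$k$-median ratio* if, for every $\varepsilon>0$, metric $k$-median with specified candidate facilities has a polynomial-time $(\rho+\varepsilon)$-approximation. Cohen-Addad et al. (2025) obtain $\rho=2$ with a randomized algorithm. A recent preprint (OpenAI 2026) obtains $\rho=1+2/e$.

**Corollary 1.** *Let $\mathcal C$ be structured and $\rho$ a $k$-median ratio. For every $\varepsilon>0$ and with $k$ part of the input, the maximum similarity can be approximated in polynomial time within*
$$1-\frac{\rho-1}{2e(\rho-1)+1}-\varepsilon .$$
*Apart from $\varepsilon$, this is $2e/(2e+1)>0.844$ for $\rho=2$, and $1-2/(5e)>0.852$ for $\rho=1+2/e$.*

*Proof.* Let $d\le1/2$ be the optimal fraction of wrong entries. We may ignore small additive errors, since the optimal similarity $1-d$ is at least $1/2$. Solving $k$-median with the slices as clients and $\mathcal K$ as facilities gives error at most $d+ad$, where $a=\rho-1$. Algorithm 1 with $\beta=1$ and $z=0$ gives error at most $d+b(1/2-d)$, where $b=1/e$. The better solution has relative loss at most
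$$\frac{\min\{ad,\;b(1/2-d)\}}{1-d}.$$
The first quotient increases with $d$ and the second decreases. They meet at $d=b/(2a+2b)$, where both equal $ab/(2a+b)$. ∎

For hypercube segmentation, the same proof with $b=0.356$ and $\rho=1+2/e$ gives the ratio $0.856$.

## 5 Hardness for Structured Centroids

We show that a structured centroid can be forced to behave like one unit of weight distributed over a set of items. We then show that covering with such weights is hard.

The rank-1 case illustrates the first step. Let $a_r$ and $b_r$ be distinct non-constant rows of a Hadamard matrix that has an all-ones row, and let $Y=2\,\mathbf 1_A\mathbf 1_B^T-J$. By the inequalities of Cauchy–Schwarz and Bessel,
$$\sum_r\bigl|\langle Y,a_rb_r^T\rangle\bigr|\le2\sqrt{\operatorname{Var}\mathbf 1_A\cdot\operatorname{Var}\mathbf 1_B}\le\tfrac12 .$$
The choice $A=\{a_r=1\}$, $B=\{b_r=1\}$ spends the whole amount $1/2$ on a single $r$. For a general class we cannot identify such extremal centroids. We instead prove that the corresponding supremum is finite and use a configuration that nearly attains it.

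### 5.1 The Capacity of a Class

Fix a structured class $\mathcal C$, take $D$ from Lemma 1, and let $K=8D$. A *system* is a list of functions $a_1,\dots,a_N:\Omega\to\{\pm1\}$ such that $|\Omega|$ is a power of two, and any $K$ or fewer of the functions are independent uniform signs at a uniformly random point of $\Omega$. The *capacity* of $\mathcal C$ is
$$V=\sup\ \Bigl\langle Y,\sum_{r=1}^Na_rb_r^T\Bigr\rangle ,$$
taken over all $N$, all systems $(a_r)$ and $(b_r)$ of length $N$, and all $Y\in\mathcal C$ of matching size.

**Lemma 4.** $1/2\le V<\infty$.

*Proof.* Take $Y\in\mathcal C$ whose rows are not all equal and whose columns are not all equal. It is not of the form $Y(i,j)=p_i+p'_j$, since both $p$ and $p'$ would be non-constant and $Y$ would take three values. So it has a 2-by-2 submatrix $G\in\mathcal C$ with
$$|G(1,1)-G(1,2)-G(2,1)+G(2,2)|\ge2 .$$
With $N=1$ and suitable signs, this gives $V\ge1/2$.

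For the upper bound we use chaining. For each row $x$ of $Y$, define $v_x\in\mathbb R^N$ by $v_x(r)=\mathbb E_y[Y(x,y)b_r(y)]$. With $a(x)=(a_1(x),\dots,a_N(x))$, the quantity to bound is $\mathbb E_x[a(x)\cdot v_x]$. The $b_r$ are orthonormal. By Bessel's inequality, $\|v_x\|_2\le1$, and $\|v_x-v_{x'}\|_2\le2\sqrt\eta$ whenever the rows $x$ and $x'$ are within distance $\eta$.

For each $i\ge0$, apply Lemma 1 with $\eta=4^{-i}$. Let $v_x^{(i)}$ be the vector of the representative of row $x$, and put $v_x^{(-1)}=0$. For large $i$ we have $v^{(i)}_x=v_x$. The increments $v_x^{(i)}-v_x^{(i-1)}$ form a set $\Delta_i$ of at most $(30\cdot4^i)^{2D}$ vectors, each of norm at most $6\cdot2^{-i}$.

For a fixed vector $v$, the $K$th moment of $a(x)\cdot v$ is the same as for fully independent signs. By Khintchine's inequality it is at most $(\sqrt K\|v\|_2)^K$. Consequently
$$\mathbb E_x[a(x)\cdot v_x]\le\sum_{i\ge0}\Bigl(\sum_{v\in\Delta_i}\mathbb E_x(a(x)\cdot v)^K\Bigr)^{1/K}\le\sum_{i\ge0}(30\cdot4^i)^{1/4}\cdot6\sqrt K\,2^{-i}.$$
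The series converges and depends only on $D$. ∎

### 5.2 Embedding Set Systems into Tensors

A *weighting* of a finite set $I$ is a function $\omega:I\to[0,\infty)$ with total at most 1. We write $\omega(I')$ for its total on $I'\subseteq I$.

**Lemma 5.** *For every $0<\delta<1/2$ and positive integer $F$, there are a constant $\kappa>0$ and a polynomial-time algorithm with the following property. Given a set $I$ and subsets $I_1,\dots,I_l$ of size at most $F$, it outputs binary slices $X_1,\dots,X_l$ such that:*

*(a) for each $v\in I$ there is $Y_v\in\mathcal C$ with $\langle X_s,Y_v\rangle\ge(1-2\delta)\kappa$ whenever $v\in I_s$;*

*(b) for each $Y\in\mathcal C$ there is a weighting $\omega$ of $I$ with $\langle X_s,Y\rangle\le\kappa(\omega(I_s)+\delta)$ for all $s$.*

*Proof.* Fix systems $(a_r)_{r\le N}$ on $\Omega$ and $(b_r)_{r\le N}$ on $\Omega'$, and a matrix $G\in\mathcal C$, whose value $V_0$ is at least $(1-\delta)V$. These are constants. Put $\kappa=V/(FN)$ and $\eta=\delta\kappa$.

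*Step 1: a copy for each item.* Construct maps $f_v:[n]\to\Omega$ for $v\in I$ that are uniform and $K$-wise independent at a random point of $[n]$. To do so, take a field of characteristic two with at least $\max\{|I|,|\Omega|\}$ elements. Identify $[n]$ with the polynomials of degree below $K$ over it, evaluate them at distinct points, and truncate the values. Then $n$ is a power of two and is polynomial in $|I|$. Construct $g_v:[m]\to\Omega'$ likewise. Define
$$\Phi_v=\sum_{r=1}^N(a_r\circ f_v)(b_r\circ g_v)^T,\qquad Y'_v=G[f_v,g_v]\in\mathcal C .$$
We have $\langle Y'_v,\Phi_v\rangle=V_0$. For $v'\ne v$ we have $\langle Y'_v,\Phi_{v'}\rangle=0$, by pairwise independence and because $\Phi_{v'}$ has mean zero.

The functions $a_r\circ f_v$, over all pairs $(r,v)$, again form a system. Indeed, any $K$ of them involve at most $K$ of the maps $f_v$, and at most $K$ functions $a_r$ for each map. The same holds for the $b_r\circ g_v$, and for all sublists. Applying the definition of $V$ to the items with a positive inner product gives
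$$\sum_{v\in I}\max\{0,\langle Y,\Phi_v\rangle\}\le V\qquad\text{for all }Y\in\mathcal C.\tag{3}$$
Replacing every entry by a constant $P$-by-$P$ block, for $P$ a power of two, turns systems into systems. So (3) also holds for the enlarged matrices $\Phi_v\otimes J$ and all $Y\in\mathcal C$ of the enlarged size.

*Step 2: making the slices binary.* Let $W_s=\frac1{FN}\sum_{v\in I_s}\Phi_v$. Its entries are multiples of $1/(FN)$ in $[-1,1]$. We claim that for a large constant power of two $P$, every such value $p$ has a binary $P$-by-$P$ matrix $H_p$ with
$$|\langle Y,H_p-pJ\rangle|\le\eta\qquad\text{for all }P\text{-by-}P\text{ matrices }Y\in\mathcal C.\tag{4}$$
By (1), every such $Y$ is within distance $\eta/8$ of a matrix $Y'$ with at most $q$ distinct rows, where $q$ does not depend on $P$. Replacing $Y$ by $Y'$ changes the inner product by at most $\eta/2$, and there are at most $q^P2^{qP}$ matrices $Y'$. Choose the entries of $H_p$ as independent signs with mean $p$. By Hoeffding's inequality, a fixed $Y'$ has $|\langle Y',H_p-pJ\rangle|>\eta/2$ with probability at most $2e^{-\eta^2P^2/8}$. A union bound proves the claim. The matrices $H_p$ have constant size and are built into the algorithm.

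Obtain $X_s$ from $W_s$ by replacing each entry $p$ with the block $H_p$. Every block of a matrix in $\mathcal C$ is in $\mathcal C$. Averaging (4) over the blocks therefore gives
$$|\langle Y,X_s\rangle-\langle Y,W_s\otimes J\rangle|\le\delta\kappa\qquad\text{for all }Y\in\mathcal C.$$

For (a), take $Y_v=Y'_v\otimes J$. If $v\in I_s$, then $\langle Y_v,W_s\otimes J\rangle=V_0/(FN)\ge(1-\delta)\kappa$. For (b), take $\omega(v)=\max\{0,\langle Y,\Phi_v\otimes J\rangle\}/V$, which is a weighting by (3). ∎

### 5.3 Covering with Weightings

We reduce from Label Cover. An instance is a biregular bipartite graph with sides $U$ and $W$, together with a map $\pi_{uw}:[R]\to[L]$ for each edge. A labeling gives each $u\in U$ a label in $[R]$ and each $w\in W$ a label in $[L]$. It satisfies the edge $uw$ if $\pi_{uw}$ maps the first label to the second. For every $\gamma>0$ there are constants $R$ and $L$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most a $\gamma$ fraction of the edges (Arora et al. 1998; Raz 1998).

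The construction follows the partition systems of Feige (1998). We need a stronger soundness statement, because a weighting can spread over many items and a set collects the weight of all its items.

**Lemma 6.** *For all $\beta,\delta>0$ there is a constant $F$ for which the following is NP-hard. Given a set $I$, subsets $I_1,\dots,I_l$ of size at most $F$, and $k\le l$, distinguish between:*

*(i) some $k$ items meet every $I_s$;*

*(ii) every family of at most $\beta k$ weightings $\omega_c$ satisfies $\frac1l\sum_s\max_c\omega_c(I_s)\le1-e^{-\beta}+\delta$.*

*Proof.* Let $h\ge2$ be a constant. Put $I=[h]\times U\times[R]$ and $k=h|U|$. Choose a uniform $w\in W$, independent uniform neighbours $u_1,\dots,u_h$ of $w$, and a uniform map $\xi:[L]\to[h]$. Write $\pi_i=\pi_{u_iw}$. Each outcome $s$ defines the set
$$I_s=\{(i,u_i,\sigma):\ i\in[h],\ \sigma\in[R],\ \xi(\pi_i(\sigma))=i\},$$
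of size at most $F=hR$. The outcomes are equally likely. There are polynomially many of them, and at least $k$. Each $u_i$ is uniform in $U$.

If a labeling $A$ satisfies all edges, take the $k$ items $(i,u,A(u))$. The set $I_s$ contains $(i,u_i,A(u_i))$ for $i=\xi(A(w))$. This gives (i).

Now suppose that no labeling satisfies more than a $\gamma$ fraction of the edges, and fix at most $\beta k$ weightings. Given $w,u_1,\dots,u_h$, define
$$q_{c,i}(\lambda)=\sum_{\sigma:\,\pi_i(\sigma)=\lambda}\omega_c(i,u_i,\sigma),\qquad z_c(\lambda)=q_{c,\xi(\lambda)}(\lambda),\qquad S_c=\sum_\lambda z_c(\lambda).$$
Then $\omega_c(I_s)=S_c$, and
$$\sum_{i,\lambda}q_{c,i}(\lambda)\le1\ \text{ for each }c,\qquad\mathbb E\sum_{c,i,\lambda}q_{c,i}(\lambda)\le\frac{\beta k}{|U|}=\beta h.\tag{5}$$

*Step 1: only the largest term matters.* Let $M_c=\max_\lambda z_c(\lambda)$. We have
$$(S_c-M_c)^2\le S_c^2-M_cS_c\le\sum_{\lambda\ne\lambda'}z_c(\lambda)z_c(\lambda').$$
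The values $\xi(\lambda)$ are independent, so the expectation of the right side over $\xi$ is at most $(\mathbb E_\xi S_c)^2$. By (5), $\mathbb E_\xi S_c\le1/h$ and $\sum_c\mathbb ES_c\le\beta$. Hence
$$\mathbb E\max_c(S_c-M_c)\le\Bigl(\sum_c\mathbb E(S_c-M_c)^2\Bigr)^{1/2}\le\sqrt{\beta/h}.\tag{6}$$

*Step 2: large terms rarely share a label.* Let $p_i(\lambda)=\max_cq_{c,i}(\lambda)\in[0,1]$, and fix $\tau>0$. Say that $(w,u_1,\dots,u_h)$ has a *collision* if $p_i(\lambda)>\tau$ and $p_{i'}(\lambda)>\tau$ for some $\lambda$ and some $i\ne i'$.

Let $Q(i,u)=\sum_{c,\sigma}\omega_c(i,u,\sigma)$. By (5) and Markov's inequality, all $Q(i,u_i)$ are at most $B$, except with probability $\beta h/B$. Define independent random labelings $A_1,\dots,A_h$ of $U$ by setting $A_i(u)=\sigma$ with probability $\sum_c\omega_c(i,u,\sigma)/Q(i,u)$. The choice is arbitrary if $Q(i,u)=0$. If $i$ and $i'$ collide and all $Q(i,u_i)\le B$, then
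$$\pi_i(A_i(u_i))=\pi_{i'}(A_{i'}(u_{i'}))$$
with probability at least $(\tau/B)^2$ over the labelings.

For fixed labelings, this equality has probability at most $\gamma$ over $w,u_i,u_{i'}$. Otherwise, labeling each $w$ by the projection of $A_{i'}$ from a random neighbour would, together with $A_i$, satisfy more than a $\gamma$ fraction of the edges in expectation. Therefore
$$\Pr[\text{collision}]\le\beta h/B+h^2\gamma(B/\tau)^2.\tag{7}$$

*Step 3: the largest term.* We have $\max_cM_c=\max_\lambda p_{\xi(\lambda)}(\lambda)\le1$. Let $N(\theta)$ count the pairs $(i,\lambda)$ with $p_i(\lambda)>\theta$. If there is no collision and $\theta\ge\tau$, these pairs have distinct labels $\lambda$, and so
$$\Pr_\xi\bigl[\max_cM_c>\theta\bigr]=1-(1-1/h)^{N(\theta)}.$$
The right side is increasing and concave in $N(\theta)$. By (5), $\mathbb E\int_0^1N(\theta)\,d\theta=\mathbb E\sum_{i,\lambda}p_i(\lambda)\le\beta h$. Integrating over $\theta$ and applying Jensen's inequality gives
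$$\mathbb E\max_cM_c\le\tau+\Pr[\text{collision}]+1-(1-1/h)^{\beta h}.\tag{8}$$

Choose $h$ so that $\sqrt{\beta/h}+e^{-\beta}-(1-1/h)^{\beta h}\le\delta/4$. Put $\tau=\delta/4$ and $B=4\beta h/\delta$. Finally choose $\gamma$ so that the last term of (7) is at most $\delta/4$. Then (6), (7) and (8) give (ii). ∎

### 5.4 Proof of the Threshold

*Proof of Theorem 1.* It remains to prove hardness. Suppose that $\alpha>1-e^{-\beta}$ is achievable. Choose $0<\delta<1/2$ so that
$$\alpha(1-2\delta)-\delta>1-e^{-\beta}+2\delta .$$
Apply Lemma 5 to the instances of Lemma 6. In case (i), $\operatorname{opt}_k\ge(1-2\delta)\kappa$. In case (ii), any $\beta k$ centroids from $\mathcal C$ have excess at most $(1-e^{-\beta}+2\delta)\kappa$. Since $\kappa$ is a constant, we may run the assumed algorithm with $\varepsilon=\delta\kappa$, and the value of its output distinguishes the cases. If $k<k_0$, then $U$ has bounded size and the Label Cover instance is solved directly. Hence P = NP. ∎

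For $\beta=1$ and small $\delta$, the two cases also differ by a constant factor in the ordinary similarity $(1+\operatorname{ex})/2$. This gives the following.

**Corollary 2.** *Unless P = NP, maximum-similarity clustering with $k$ part of the input has no PTAS for any structured class. In particular, $\mathrm{BCPC}_{\max}$ has none.*

### 5.5 Reducing the Number of Clusters

Part of the separation is unconditional. Apply Lemma 5 with $I=[k]$ and $I_s=\{s\}$. Then $\operatorname{opt}_k\ge(1-2\delta)\kappa$, while any $\beta k$ centroids from $\mathcal C$ have excess at most $(\beta+\delta)\kappa$. With structured centroids, using a $\beta$ fraction of the clusters can thus leave only about a $\beta$ fraction of the excess. With unrestricted centroids and large $k$, Theorem 2 always retains a $\sqrt\beta/5$ fraction, up to the additive error.

## 6 Related Work

Kleinberg et al. (2004) introduced hypercube segmentation. They gave a $0.828$-approximation whose running time is exponential in $k$, a faster randomized algorithm with ratio $0.7$, and a general greedy scheme for segmentation problems. Seppänen (2005) showed that choosing the centroids among the data points cannot give an asymptotic ratio above $5/6$. Corollary 1 exceeds both $0.828$ and $5/6$ in time polynomial in $k$, even with restricted centroids.

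For fixed $k$, Alon and Sudakov (1999) gave a PTAS, and Feige (2014) proved NP-hardness for $k=2$ using Hadamard codes. Metzler and Miettinen (2015) gave a PTAS for a single rank-1 approximation and a sampling algorithm for BCPC. Ban et al. (2019) and Fomin et al. (2020) obtained approximation schemes for the error of fixed-rank binary matrix approximations. The sampling argument in Lemma 2 is of the kind used in these approximation schemes.

The ratio $1-1/e$ for the maximization form of facility location is due to Cornuéjols et al. (1977), and Feige (1998) proved it optimal for maximum coverage. That hardness does not transfer to clustering by itself, as an algorithm may use centroids that correspond to no set of the covering instance. Theorem 2 shows that such centroids really help. Cohen-Addad et al. (2021) study the effect of unrestricted centres for minimization objectives in $\ell_\infty$, where they can make the problem harder.

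The merged centroids use the standard first-order Fourier coefficients of majority (O'Donnell 2014), with random signs cancelling interference as in the sketch of Charikar et al. (2002). The upper bound in Lemma 4 is the chaining argument of Dudley (1967), carried out with a bounded moment.

## 7 Conclusions and Future Work

We have determined how well the excess similarity of Boolean CP clustering can be approximated when $k$ is part of the input. The threshold is $1-1/e$, it is the same for every structured class of centroids, and it is strictly below what unrestricted centroids allow. As a regularization parameter, the rank therefore has no effect on the threshold for as long as it stays bounded.

Two constants remain open. We do not know the exact threshold for unrestricted binary centroids, and we do not expect $0.644$ to be optimal. We also do not know the best ratio for the ordinary similarity of BCPC, which by Corollaries 1 and 2 lies between $0.852$ and a constant below 1. It would also be interesting to know how fast the rank must grow with the size of the slices before $1-1/e$ can be beaten.
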